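# The Price of Principles for Vacuous Reduct Semantics with a Classical Base

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vacuous reduct semantics keeps those extensions of a base semantics whose reduct has no non-empty extension under a second semantics, the vacuity condition. Blümel and Thimm studied thirteen principles for this scheme and found that the undisputed semantics satisfies four of them. We determine how far this can be improved on finite frameworks when the base is one of nine classical semantics and the vacuity condition is arbitrary. Exactly eight maximal sets of these principles can be satisfied. For every satisfiable set we find the least possible complexity, among P, NP, coNP and PSPACE, of verification and of credulous and skeptical acceptance. Modularization and the separation property together leave only the weakly preferred semantics, which is PSPACE-complete. Reinstatement and separation make credulous acceptance NP-hard, and adding abstention makes even verification NP-hard. The last two bounds are attained by two new semantics, which satisfy the four principles of the undisputed semantics and, respectively, two and three more.

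## 1 Introduction

In Dung's abstract argumentation [13], a debate is reduced to a directed graph of attacks. A semantics selects the sets of arguments, called extensions, that can be accepted together. The vacuous reduct scheme [15, 6] builds a semantics $\mathrm{vac}_\sigma(\tau)$ from a base $\sigma$ and a vacuity condition $\tau$. It accepts a $\sigma$-extension if $\tau$ finds nothing acceptable among the arguments that this extension leaves undecided. The scheme covers several weak semantics, which disregard attackers such as the members of an isolated odd cycle.

Semantics are commonly compared by the principles they satisfy [2, 16]. Blümel and Thimm [7] tabulate the combinations of nine classical semantics under the scheme, and they examine thirteen principles, mostly by giving sufficient conditions on $\sigma$ and $\tau$. Their case study, the undisputed semantics, satisfies only conflict-freeness, reinstatement, existence and directionality. Its reasoning problems reach the second level of the polynomial hierarchy [15].

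We ask how much a better vacuity condition could achieve. We keep the nine bases and let $\tau$ be any semantics, not necessarily computable or invariant under renaming. Lower bounds must then be derived from the base and the principles alone. This paper contributes the following.

- We list ten semantics that are optimal in this class: every satisfiable set of the thirteen principles is satisfied by one of them at the least possible complexity (Sections 3 and 5).
- We construct two of these semantics. One of them adds abstention, neglection of self-attackers and the separation property to the principles of the undisputed semantics, while its reasoning problems lie in NP or coNP (Section 3).
- We prove the matching lower bounds. In particular, reinstatement, separation and abstention together force NP-hard verification, although any two of them allow verification in polynomial time (Section 4).

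Notation is fixed in Section 2. Section 6 compares the results with earlier work, and Section 7 closes the paper. Proofs not given in the main text are in the appendix.

## 2 Preliminaries

An *argumentation framework* (AF) is a pair $F=(A,R)$, where $A$ is a finite subset of a fixed countably infinite universe and $R\subseteq A\times A$ is the attack relation. For $E\subseteq A$, let $E^+$ be the set of arguments attacked by $E$. We write $F{\downarrow}_S$ for the restriction of $F$ to $S$, and $F-S$ for its restriction to $A\setminus S$. The *reduct* [4] is $F^E=F-(E\cup E^+)$. Deleting all self-attackers from $F$ gives $F^\circ$, and $\langle x\rangle$ denotes the AF $(\{x\},\emptyset)$. A set $U$ is *unattacked* if no argument outside $U$ attacks it. A set $E$ *defends* $a$ if it attacks every attacker of $a$.

A *semantics* $\sigma$ assigns to each AF a set $\sigma(F)\subseteq 2^A$ of extensions. We call the following nine semantics *classical*.

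- $\mathsf{cf}$ selects the sets with $E\cap E^+=\emptyset$, and $\mathsf{na}$ the maximal ones.
- $\mathsf{adm}$ selects the conflict-free sets that defend their elements, and $\mathsf{pr}$ the maximal ones.
- $\mathsf{co}$ selects the admissible sets that contain all they defend, and $\mathsf{gr}$ the least one.
- $\mathsf{id}$ selects the largest admissible set contained in every preferred extension.
- $\mathsf{sst}$ selects the admissible sets with maximal $E\cup E^+$, and $\mathsf{stb}$ those with $E\cup E^+=A$.

**Definition 1.** An AF $F$ is *$\tau$-vacuous* if $\tau(F)\subseteq\{\emptyset\}$. Following [15, 6], let
$$\mathrm{vac}_\sigma(\tau)(F)=\{E\in\sigma(F)\mid F^E\text{ is }\tau\text{-vacuous}\}.$$
Let $\mathcal S$ be the class of all $\mathrm{vac}_\sigma(\tau)$ with $\sigma$ classical and $\tau$ arbitrary.

Using $\mathrm{vac}_\sigma(\tau)$ as a base for $\tau'$ gives $\mathrm{vac}_\sigma(\tau\cup\tau')$. Hence $\mathcal S$ contains every nested application of the scheme to classical semantics. It contains the undisputed semantics $\mathrm{vac}_{\mathsf{cf}}(\mathsf{adm})$, the cogent stable semantics $\mathsf{stb}_{cog}=\mathrm{vac}_{\mathsf{cf}}(\mathsf{cf})$, and the semantics $\mathsf{gr}^*_4=\mathrm{vac}_{\mathsf{gr}}(\mathsf{cf})$ of [7].

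We use the principles in the form given in [7]. They originate in [2, 16, 5, 8].

**Definition 2.** A semantics $\rho$ satisfies a principle below if the stated condition holds for every AF $F=(A,R)$.

- *Conflict-freeness* (CF): $\rho(F)\subseteq\mathsf{cf}(F)$.
- *Admissibility* (ADM): $\rho(F)\subseteq\mathsf{adm}(F)$.
- *Context-freeness* (CTX): $E\in\rho(F)$ and $E\subseteq S\subseteq A$ imply $E\in\rho(F{\downarrow}_S)$.
- *Reinstatement* (REI): every extension contains all arguments it defends.
- *Modularization* (MOD): $E\in\rho(F)$ and $D\in\rho(F^E)$ imply $E\cup D\in\rho(F)$.
- *Meaningless reduct* (MR): $F^E$ is $\rho$-vacuous for all $E\in\rho(F)$.
- *Existence* (EX): $\rho(F)\ne\emptyset$.
- *Single-status* (SS): $|\rho(F)|=1$.
- *I-maximality* (IM): no extension is a proper subset of another.
- *Abstention* (ABS): if some extension contains $a$ and some extension attacks $a$, then some extension does neither.
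- *Directionality* (DIR): $\rho(F{\downarrow}_U)=\{E\cap U\mid E\in\rho(F)\}$ for all unattacked $U$.
- *Neglection of self-attackers* (NSA): $\rho(F)=\rho(F^\circ)$.
- *Separation* (SEP): if $U$ is unattacked and $F{\downarrow}_U$ is $\rho$-vacuous, then $\rho(F)=\rho(F-U)$.

The problem $\mathrm{Ver}_\rho$ asks whether a given set is a $\rho$-extension of a given AF. The problems $\mathrm{Cred}_\rho$ and $\mathrm{Skept}_\rho$ ask whether a given argument lies in some extension and in all extensions, respectively. Hardness refers to polynomial-time many-one reductions.

We use two published results about the weakly preferred semantics $\mathsf{wpr}$ of [4]. It is the unique semantics $\rho$ with $\rho=\mathrm{vac}_{\mathsf{cf}}(\rho)$ [6], and all three problems are PSPACE-complete for it [14].

The following facts are immediate from the definitions.

**(F1)** If $E$ and $D$ are disjoint and $E\cup D$ is conflict-free, then $(F^E)^D=F^{E\cup D}$. If $\rho$ has base $\mathsf{cf}$, it follows that $E\cup D\in\rho(F)$ iff $D\in\rho(F^E)$. In particular, a conflict-free $E$ is then in $\rho(F)$ iff $\emptyset\in\rho(F^E)$.

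**(F2)** If $U$ is unattacked in $F$, then the arguments of $U$ that remain in $F^E$ form an unattacked set there, and they induce $(F{\downarrow}_U)^{E\cap U}$. If $E\cap U=\emptyset$, the rest of $F^E$ is $(F-U)^E$.

**Lemma 1.** *Let $\rho\in\mathcal S$.*

1. *$\rho$ satisfies CF, the empty AF has the extension $\emptyset$, and $\{x\}\in\rho(\langle x\rangle)$. If the base is $\mathsf{cf}$, $\mathsf{na}$ or $\mathsf{adm}$, every stable extension is a $\rho$-extension.*
2. *Each of SS, DIR and SEP implies EX. ADM excludes both NSA and SEP.*
3. *MR implies MOD. For the bases $\mathsf{cf}$ and $\mathsf{na}$ the converse holds. For the base $\mathsf{cf}$, both are equivalent to IM.*

## 3 Optimal instantiations of vacuous reduct semantics

Table 1 summarises our results. The semantics $\mathsf{ub}^\circ$, $\mathsf{cy}^\circ$ and $\mathsf{se}^\circ$ are defined later in this section.

| | ADM | CTX | REI | MOD | MR | EX | SS | IM | ABS | DIR | NSA | SEP | Ver | Cred | Skept |
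|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\mathsf{gr}$ | ✓ | | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | | | P | P | P |
| $\mathsf{gr}^*_4$ | ✓ | ✓ | ✓ | ✓ | ✓ | | | ✓ | ✓ | | | | P | P | P |
| $\mathsf{na}$ | | ✓ | | | | ✓ | | ✓ | | | ✓ | ✓ | P | P | P |
| $\mathsf{cf}$ | | ✓ | | | | ✓ | | | ✓ | ✓ | ✓ | ✓ | P | P | P |
| $\mathsf{ub}^\circ$ | | | ✓ | | | ✓ | | | ✓ | ✓ | ✓ | | P | P | P |
| $\mathsf{adm}$ | ✓ | ✓ | | ✓ | | ✓ | | | ✓ | ✓ | | | P | NP | P |
| $\mathsf{stb}_{cog}$ | | ✓ | ✓ | ✓ | ✓ | | | ✓ | | | ✓ | | P | NP | coNP |
| $\mathsf{cy}^\circ$ | | | ✓ | | | ✓ | | | | ✓ | ✓ | ✓ | P | NP | coNP |
| $\mathsf{se}^\circ$ | | | ✓ | | | ✓ | | | ✓ | ✓ | ✓ | ✓ | NP | NP | coNP |
| $\mathsf{wpr}$ | | | ✓ | ✓ | ✓ | ✓ | | ✓ | | ✓ | ✓ | ✓ | PSPACE | PSPACE | PSPACE |

*Table 1. Optimal members of $\mathcal S$, ordered by complexity. CF counts as marked in every row.*

**Theorem 1.**

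1. *Each semantics in Table 1 belongs to $\mathcal S$ and satisfies exactly the marked principles. Its three problems lie in the listed classes.*
2. *For every $\rho\in\mathcal S$ there is a row that marks all principles satisfied by $\rho$, and such that each of the three problems for $\rho$ is hard for the listed class whenever that class is NP, coNP or PSPACE.*

The classes in each column never decrease from top to bottom, so we obtain the following.

**Corollary 1.** *A set $\Pi$ of the thirteen principles is satisfied by a member of $\mathcal S$ iff some row marks all of $\Pi$. There are exactly eight maximal such sets, given by the rows other than $\mathsf{ub}^\circ$ and $\mathsf{cy}^\circ$. The first row that marks $\Pi$ is optimal: its entries other than P are lower bounds for every member of $\mathcal S$ that satisfies $\Pi$.*

### 3.1 Vacuity conditions based on components

For a class $V$ of AFs that contains the empty AF, let
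$$\rho_V(F)=\{E\in\mathsf{cf}(F)\mid F^E\in V\}.$$
This is $\mathrm{vac}_{\mathsf{cf}}(\tau)$, where $\tau(F)=\{\emptyset\}$ for $F\in V$ and $\tau(F)=\{A\}$ otherwise.

A *component* of an AF is a strongly connected component, identified with the AF it induces. It is *cyclic* if it contains a cycle, where self-attacks count as cycles. Any other component is a single argument, which we call *acyclic*. We allow an acyclic argument to stay in a reduct only if a designated kind of component lies upstream of it.

**Definition 3.** Let $\mathcal C$ be a class of cyclic strongly connected AFs. Then $V(\mathcal C)$ is the class of AFs in which every acyclic argument is reachable by a directed path from a component that belongs to $\mathcal C$.

**Proposition 1.** *Let $\rho=\rho_{V(\mathcal C)}$.*

1. *$\rho$ satisfies REI, EX and DIR.*
2. *If no member of $\mathcal C$ is $\rho$-vacuous, then $\rho$ satisfies SEP.*
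3. *If every cyclic strongly connected AF outside $\mathcal C$ is $\rho$-vacuous, then every AF has a least $\rho$-extension, and $\rho$ satisfies ABS.*

### 3.2 Cycle semantics and separative semantics

Item 2 asks for a small class $\mathcal C$ and item 3 for a large one. Each extreme choice meets one of the two hypotheses, and a recursive choice meets both.

**Definition 4.** We name three instances of $\rho_{V(\mathcal C)}$.

- For $\mathsf{ub}$, the class $\mathcal C$ contains all cyclic strongly connected AFs.
- For the *cycle semantics* $\mathsf{cy}$, the class $\mathcal C$ is empty.
- For the *separative semantics* $\mathsf{se}$, the class $\mathcal C$ consists of the cyclic strongly connected AFs that have a non-empty $\mathsf{se}$-extension.

The recursion is well founded. Whether an AF has a non-empty extension depends only on components of its reducts by non-empty sets, and these have fewer arguments. In the first case, $V(\mathcal C)$ consists of the AFs in which every argument is attacked. Thus $\mathsf{ub}=\mathrm{vac}_{\mathsf{cf}}(\mathsf{gr})$ is the known ub-complete semantics [12, 6].

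**Example 1.** Let $F_1$ consist of the cycle $a\to b\to c\to a$ and the attack $c\to d$. The cycle has no non-empty extension under any of the three semantics. We get $\mathsf{cy}(F_1)=\mathsf{se}(F_1)=\{\{d\}\}$. The semantics $\mathsf{ub}$ also accepts $\emptyset$ and so violates SEP.

Let $F_2$ be $a\leftrightarrow b\to c$. Here $\mathsf{ub}(F_2)=\mathsf{se}(F_2)=\{\emptyset,\{b\},\{c\},\{a,c\}\}$. The semantics $\mathsf{cy}$ accepts only the three non-empty sets and so violates ABS and IM.

The separative semantics also has a description without recursion.

**Proposition 2.** *$\mathsf{se}$ is the greatest vacuous reduct semantics with base $\mathsf{cf}$ that satisfies REI and SEP. That is, every such $\rho$ has $\rho(F)\subseteq\mathsf{se}(F)$ for all $F$.*

Like $\mathsf{wpr}$, the separative semantics is defined by a recursion of unbounded depth. However, its recursive calls are positive and concern disjoint sets of arguments, which keeps certificates small.

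**Proposition 3.** *All three problems for $\mathsf{ub}$ are in P. Moreover, $\mathrm{Ver}_{\mathsf{cy}}$ is in P and $\mathrm{Ver}_{\mathsf{se}}$ is in NP.*

Finally, we delete the self-attackers in advance, as in [9]. Put $\rho^\circ(F)=\rho(F^\circ)$.

**Proposition 4.** *If $\rho=\rho_V$, then $\rho^\circ$ belongs to $\mathcal S$, has base $\mathsf{cf}$ and satisfies NSA. It inherits each of REI, EX, ABS, DIR and SEP from $\rho$.*

## 4 Principle-based lower bounds

### 4.1 Modularization

Blümel and Thimm [7] give one sufficient condition for modularization and another for existence. Over the base $\mathsf{cf}$, only one semantics has both properties.

**Proposition 5.** *If $\rho=\mathrm{vac}_{\mathsf{cf}}(\tau)$ satisfies EX and one of MOD, MR and IM, then $\rho=\mathsf{wpr}$.*

Giving up existence does not make acceptance tractable.

**Proposition 6.** *Suppose that $\rho$ has base $\mathsf{cf}$ or $\mathsf{na}$ and satisfies MR, or that it has base $\mathsf{na}$ and satisfies REI. Then $\mathrm{Cred}_\rho$ is NP-hard and $\mathrm{Skept}_\rho$ is coNP-hard.*

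### 4.2 Separation

Reinstatement and separation do not determine the semantics, since they hold for $\mathsf{cy}$, $\mathsf{se}$ and $\mathsf{wpr}$ alike. We therefore need AFs on which the principles alone decide the answer.

A *formula* $\varphi$ is an indexed family of clauses over a finite ordered set $X$ of variables. Clauses may be empty or repeated, and a variable need not occur. For a partial assignment $\alpha$, the formula $\varphi|\alpha$ over the unassigned variables arises by deleting the satisfied clauses and erasing the false literals from the others.

The *block* of a variable $v$ has seven arguments. Four of them are *literal arguments*, two for $v$ and two for $\neg v$, and they form the set $L_v$. The other three form a cycle $r_v\to s_v\to t_v\to r_v$. Each literal argument attacks, and is attacked by, every other argument of the block.

To *guard* an argument $b$ outside the block *at $v$* means to add the attacks $r_v\to b$ and $b\to t_v$, together with attacks from $b$ on all of $L_v$.

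**Lemma 2.** *Let $\rho$ satisfy CF and REI. Consider an AF in which all attacks on $r_v,s_v,t_v$ come from the block of $v$ or from guarding at $v$, as described above. Then no $\rho$-extension contains $r_v$, $s_v$, $t_v$ or an argument guarded at $v$.*

*Proof.* Each of these arguments defends one of its own attackers.

- The attackers of $r_v$ are $L_v\cup\{t_v\}$. So $s_v$ and every guarded argument defend their attacker $r_v$.
- The attackers of $s_v$ are $L_v\cup\{r_v\}$. So $t_v$ defends its attacker $s_v$.
- The attackers of $t_v$ are $L_v$, $s_v$ and the guarded arguments. So $r_v$ defends its attacker $t_v$.

By REI, an extension containing one of them would not be conflict-free. ∎

**Theorem 2.** *If $\rho$ has base $\mathsf{cf}$ and satisfies REI and SEP, then $\mathrm{Cred}_\rho$ is NP-hard and $\mathrm{Skept}_\rho$ is coNP-hard.*

*Proof.* For a formula $\varphi$ over $X\neq\emptyset$, let $G(\varphi)$ consist of:

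- the block of every variable;
- one argument per clause, guarded at every variable and attacked by the literal arguments of the literals in the clause;
- for each ordered pair $(u,v)$ of distinct variables, an argument $q_{uv}$ that is guarded at $u$ and attacked by all of $L_v$.

We show by induction on $|X|$ that $G(\varphi)$ is $\rho$-vacuous if $\varphi$ is unsatisfiable.

Suppose that $E$ is a non-empty extension. By Lemma 2 it consists of literal arguments, at most one from each block. It thus defines an assignment $\alpha$ of a non-empty set $Y\subseteq X$. The set $E\cup E^+$ consists of the blocks of $Y$, the clauses satisfied by $\alpha$, and the $q_{uv}$ with $v\in Y$. By (F1), $\emptyset\in\rho(G(\varphi)^E)$.

If $Y=X$, the reduct consists of the falsified clauses and has no attacks. There is at least one such clause, which contradicts REI. This includes the case $|X|=1$.

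If $Y\neq X$, the reduct consists of $G(\varphi|\alpha)$ and the non-empty set $Q=\{q_{uv}\mid u\in Y,\ v\notin Y\}$. The members of $Q$ attack nothing in the reduct, so $G(\varphi|\alpha)$ is an unattacked part of it. This part is $\rho$-vacuous by induction. SEP now gives $\emptyset\in\rho((Q,\emptyset))$, which again contradicts REI.

For the reduction, let $\varphi$ have a variable $w$ that occurs in no clause, and let $w_1$ be a literal argument for $w$. Add to $G(\varphi)$ an argument $p$ attacked by all of $L_w$. If $\varphi$ is satisfiable, a model with $w$ true gives a stable extension, and hence a $\rho$-extension, that contains $w_1$ and not $p$. If $\varphi$ is unsatisfiable, SEP and REI show that $\{p\}$ is the only extension. So $w_1$ is credulously accepted iff $\varphi$ is satisfiable, and $p$ is skeptically accepted iff it is not. ∎

### 4.3 Separation and abstention

Theorem 2 cannot be extended to verification unless $\mathrm P=\mathrm{NP}$, as the cycle semantics shows. Abstention changes this because it forces the existence of further extensions. In the next construction, the only candidate for such an extension is the empty set.

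**Theorem 3.** *If $\rho$ has base $\mathsf{cf}$ and satisfies REI, SEP and ABS, then it is NP-hard to decide whether $\emptyset\in\rho(F)$.*

*Proof.* We define an AF $K(\varphi)$ by recursion on $X$. If $X=\emptyset$, it has one argument per clause and no attacks. Otherwise let $v$ be the first variable, and let $\varphi'$ be the formula over $X\setminus\{v\}$ obtained by erasing $v$ and $\neg v$ from all clauses.

- To obtain $H(\varphi)$, add the block of $v$ to $K(\varphi')$ and guard every argument of $K(\varphi')$ at $v$. Let each member of $L_v$ attack the clauses that contain its literal in $\varphi$.
- To obtain $K(\varphi)$, add to $H(\varphi)$ an argument $q_v$ attacked by all of $L_v$.

With $n$ variables and $m$ clauses, $K(\varphi)$ has $8n+m$ arguments and is computable in polynomial time. We show by induction on $n$ that
$$\emptyset\in\rho(K(\varphi))\iff\varphi\text{ is satisfiable}.$$

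For $n=0$ all clauses are empty, so $\varphi$ is satisfiable iff $K(\varphi)$ is the empty AF. The claim follows from Lemma 1(1) and REI.

Let $n>0$. By Lemma 2, extensions of $H(\varphi)$ are subsets of $L_v$, and hence have at most one element. Extensions of $K(\varphi)$ are subsets of $L_v\cup\{q_v\}$. For $\ell\in L_v$, write $\varphi|\ell$ for the result of making the literal of $\ell$ true. In both AFs the reduct of $\{\ell\}$ is $K(\varphi|\ell)$. By (F1) and induction, in either AF,
$$\{\ell\}\text{ is an extension}\iff\varphi|\ell\text{ is satisfiable}.\tag{$*$}$$

Suppose that $\varphi$ is unsatisfiable. By $(*)$, $H(\varphi)$ is $\rho$-vacuous. It is an unattacked part of $K(\varphi)$, so SEP gives $\rho(K(\varphi))=\rho(\langle q_v\rangle)$. By REI, this set does not contain $\emptyset$.

Suppose that $\varphi$ is satisfiable. By $(*)$, there are two arguments $\ell,\ell'\in L_v$ for the same literal such that $\{\ell\}$ and $\{\ell'\}$ are extensions of $H(\varphi)$. The first contains $\ell$ and the second attacks it. By ABS, some extension does neither. Every singleton in $L_v$ contains or attacks $\ell$, so $\emptyset\in\rho(H(\varphi))$.

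The reduct of $\{q_v\}$ in $K(\varphi)$ is $H(\varphi)$. Hence $\{q_v\}$ is an extension of $K(\varphi)$ by (F1). So is $\{\ell\}$, which attacks $q_v$. By ABS, some extension of $K(\varphi)$ neither contains nor attacks $q_v$. It is disjoint from $L_v\cup\{q_v\}$ and is therefore empty. ∎

Unless $\mathrm P=\mathrm{NP}$, none of the three principles can be dropped. The semantics $\mathsf{cf}$, $\mathsf{ub}$ and $\mathsf{cy}$ each lack a different one, satisfy the other two, and have verification in P.

## 5 The classification

Appendix B shows that the semantics of Table 1 satisfy the marked principles and the upper bounds. We now prove Theorem 1(2) by assigning a row to each $\rho=\mathrm{vac}_\sigma(\tau)\in\mathcal S$. Lemma 1 is used throughout.

### 5.1 Admissibility-based semantics as base

Let $\sigma$ be one of the seven bases other than $\mathsf{cf}$ and $\mathsf{na}$. Then ADM holds, so NSA and SEP fail. If CTX fails, take the row $\mathsf{gr}$. If EX fails, then so do SS and DIR, and we take the row $\mathsf{gr}^*_4$.

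Assume that CTX and EX hold. The AF $(\{s,x\},\{(s,s),(s,x)\})$ has no non-empty admissible set, so $\emptyset$ is an extension of it. By CTX, $\emptyset\in\rho(\langle x\rangle)$. Since also $\{x\}\in\rho(\langle x\rangle)$, the principles REI, MR, SS and IM fail. We take the row $\mathsf{adm}$.

It remains to show that $\mathrm{Cred}_\rho$ is NP-hard in this case. The set $\emptyset$ is not complete in $\langle x\rangle$, so $\sigma=\mathsf{adm}$, and $\rho$ lies between $\mathsf{stb}$ and $\mathsf{adm}$. We use the standard translation [11]: complementary literals attack each other, literals attack their clauses, and all clauses attack an argument $f$. If the formula is satisfiable, $f$ lies in a stable extension. Otherwise it lies in no admissible set.

### 5.2 Naive semantics as base

The AF $a\leftrightarrow b$ has exactly the extensions $\{a\}$ and $\{b\}$, so SS and ABS fail.

Assume that EX holds. Then the cycle $a\to b\to c\to a$ has a singleton extension, say $\{a\}$. This set is not admissible and it defends $c$. Its reduct $\langle c\rangle$ has the extension $\{c\}$. Hence ADM, REI, MR and MOD fail. In the AF $c\to a$, the set $\{a\}$ is naive and has the same reduct, so it is an extension. Its intersection with the unattacked set $\{c\}$ is not naive in $\langle c\rangle$, so DIR fails. Take the row $\mathsf{na}$.

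Assume that EX fails, so that DIR and SEP fail too. If NSA fails, take the row $\mathsf{gr}^*_4$. Otherwise ADM fails. If then REI or MR holds, take the row $\mathsf{stb}_{cog}$ and apply Proposition 6. If neither holds, MOD fails as well, and we take the row $\mathsf{na}$.

### 5.3 Conflict-freeness as base

The AF $a\leftrightarrow b$ has the extensions $\{a\}$ and $\{b\}$, so SS fails.

Assume that MR holds. By IM, $\emptyset$ is not an extension of $a\leftrightarrow b$, so ABS fails.

- If EX holds, then $\rho=\mathsf{wpr}$ by Proposition 5, and the lower bounds are those of [14]. ADM fails because NSA holds. CTX fails because, by EX and REI, $\emptyset$ is an extension of a 3-cycle but not of its restriction to one argument. Take the row $\mathsf{wpr}$.
- If EX fails, so do DIR and SEP. If NSA fails, take the row $\mathsf{gr}^*_4$. Otherwise ADM fails, and we take the row $\mathsf{stb}_{cog}$ and apply Proposition 6.

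Assume that MR fails, and with it MOD and IM. Then some $\tau$-vacuous AF $G$ has a non-empty $\rho$-extension $D$. Add a new argument $y$ attacked by all arguments of $G$. The set $\{y\}$ is an extension of the resulting AF, so ADM fails. If REI fails, take the row $\mathsf{cf}$.

If REI holds, then CTX fails, because $\emptyset\in\rho(G)$ but $\emptyset\notin\rho(\langle x\rangle)$ for $x\in D$. Three cases remain.

- If SEP fails, take the row $\mathsf{ub}^\circ$.
- If SEP holds and ABS fails, take the row $\mathsf{cy}^\circ$ and apply Theorem 2.
- If SEP and ABS hold, take the row $\mathsf{se}^\circ$ and apply Theorems 2 and 3.

This proves Theorem 1(2).

### 5.4 Consequences

To finish Theorem 1(1), we check that the unmarked principles fail. For each row other than $\mathsf{ub}^\circ$ and $\mathsf{cy}^\circ$, no other row contains its marks. By Theorem 1(2), its semantics satisfies no further principle. The marks of $\mathsf{ub}^\circ$ are properly contained only in those of $\mathsf{se}^\circ$. The marks of $\mathsf{cy}^\circ$ are properly contained only in those of $\mathsf{se}^\circ$ and $\mathsf{wpr}$. Example 1 and Lemma 1(3) exclude the additional principles.

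SEP excludes ADM and implies EX. By Section 5.2, a member of $\mathcal S$ that satisfies SEP together with MOD or REI must therefore have base $\mathsf{cf}$. The results of Section 4 then give the following.

**Corollary 2.** *Let $\rho\in\mathcal S$ satisfy the separation property.*

1. *$\rho$ satisfies modularization iff $\rho=\mathsf{wpr}$.*
2. *If $\rho$ satisfies reinstatement, then $\mathrm{Cred}_\rho$ is NP-hard and $\mathrm{Skept}_\rho$ is coNP-hard.*
3. *If $\rho$ satisfies reinstatement and abstention, then $\mathrm{Ver}_\rho$ is NP-hard.*

## 6 Discussion

The closest work is [7], from which we take the bases and the list of principles. Earlier complexity results for weak semantics concern particular semantics [14, 15, 1] or explicitly constructed families, such as the iterated vacuous reducts of [6]. The bounds here hold for every vacuity condition that yields the stated principles.

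The fixed-point description of $\mathsf{wpr}$ is due to Blümel and Thimm [6], and its PSPACE-completeness to Dvořák, Ulbricht and Woltran [14]. Proposition 5 adds that two principles force the fixed-point equation. The principles of $\mathsf{wpr}$ were studied in [4, 5, 8, 10], and its decomposition along components in [14]. We claim no novelty for these properties and prove them only for completeness. The clause and literal arguments in our reductions go back to [11], and the treatment of one variable per reduct in Theorem 3 follows an idea of [14].

The semantics $\mathsf{ub}$ and its basic properties are due to Dondio and Longo [12], as is the idea of blocking the propagation of undecidedness. The qualified semantics of [10] use a related device within the SCC-recursive scheme [3]. The semantics $\mathsf{cy}$ and $\mathsf{se}$ belong to this line of work and are, to our knowledge, new. Under $\mathsf{se}$, the semantics itself determines which components may propagate undecidedness.

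Some restriction on the base is needed to make the question specific to vacuous reducts, since every semantics $\sigma$ equals $\mathrm{vac}_\sigma(\tau)$ for a trivial $\tau$. Our classification makes no claim about semantics outside $\mathcal S$. Optimality also refers only to the thirteen principles and the three decision problems. For instance, the new semantics accept $\{c\}$ in $a\leftrightarrow b\to c$, which the undisputed semantics rejects.

## 7 Conclusion

We determined which sets of the thirteen principles a vacuous reduct semantics with a classical base can satisfy, and at what computational cost. The four principles of the undisputed semantics extend to exactly three maximal sets. These belong to the grounded semantics, the separative semantics $\mathsf{se}^\circ$ and the weakly preferred semantics, for which verification is in P, NP-complete and PSPACE-complete, respectively. It remains open how the classification changes when further principles, such as those of [9, 10], are added.

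## References

[1] U. Andrews, L. San Mauro and J. Spoerl. Tenability and weak semantics: Modeling non-uniform defense. arXiv:2605.02024, 2026.

[2] P. Baroni and M. Giacomin. On principle-based evaluation of extension-based argumentation semantics. *Artificial Intelligence* 171, 2007.

[3] P. Baroni, M. Giacomin and G. Guida. SCC-recursiveness: A general schema for argumentation semantics. *Artificial Intelligence* 168, 2005.

[4] R. Baumann, G. Brewka and M. Ulbricht. Revisiting the foundations of abstract argumentation – Semantics based on weak admissibility and weak defense. *AAAI*, 2020.

[5] R. Baumann, G. Brewka and M. Ulbricht. Comparing weak admissibility semantics to their Dung-style counterparts – Reduct, modularization, and strong equivalence in abstract argumentation. *KR*, 2020.

[6] L. Blümel and M. Thimm. Approximating weakly preferred semantics in abstract argumentation through vacuous reduct semantics. *KR*, 2023.

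[7] L. Blümel and M. Thimm. Revisiting vacuous reduct semantics for abstract argumentation. *ECAI*, 2024. Extended version on arXiv, August 2024.

[8] L. Blümel and M. Ulbricht. Defining defense and defeat in abstract argumentation from scratch – A generalizing approach. *KR*, 2022.

[9] M. Cramer and L. van der Torre. SCF2 – An argumentation semantics for rational human judgments on argument acceptability: Technical report. arXiv:1908.08406, 2019.

[10] J. Dauphin, T. Rienstra and L. van der Torre. A principle-based analysis of weakly admissible semantics. *COMMA*, 2020.

[11] Y. Dimopoulos and A. Torres. Graph theoretical structures in logic programs and default theories. *Theoretical Computer Science* 170, 1996.

[12] P. Dondio and L. Longo. Weakly complete semantics based on undecidedness blocking. Preprint, 2021.

[13] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77, 1995.

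[14] W. Dvořák, M. Ulbricht and S. Woltran. Recursion in abstract argumentation is hard – On the complexity of semantics based on weak admissibility. *Journal of Artificial Intelligence Research* 74:1403–1447, 2022.

[15] M. Thimm. On undisputed sets in abstract argumentation. *AAAI*, 2023.

[16] L. van der Torre and S. Vesic. The principle-based approach to abstract argumentation semantics. *IfCoLog Journal of Logics and their Applications* 4(8), 2017.

## A Omitted proofs of Section 2

**Proof of Lemma 1.** (1) All classical semantics are conflict-free. The sets named are extensions under the base, and their reduct is the empty AF, which is $\tau$-vacuous for every $\tau$.

(2) The case of SS is trivial. For DIR take $U=\emptyset$. Under SEP, if $\rho(F)$ were empty, then $U=A$ would give $\rho(F)=\{\emptyset\}$. In the AF $(\{s,x\},\{(s,s),(s,x)\})$, each of NSA and SEP makes the non-admissible set $\{x\}$ an extension.

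(3) Under MR, the only set $D$ to be considered in MOD is $\emptyset$, so MOD holds.

Suppose that MR fails. Then some $\tau$-vacuous AF $G=F^E$ has a non-empty $\rho$-extension $D$. Add to $G$ a new argument $y$ attacked by all arguments of $G$. The set $\{y\}$ is naive and has reduct $G$, so it is an extension for the bases $\mathsf{cf}$ and $\mathsf{na}$. As $\{y\}\cup D$ is not conflict-free, MOD fails. For the base $\mathsf{cf}$, both $\emptyset$ and $D$ lie in $\rho(G)$, so IM fails too.

Finally, if the base is $\mathsf{cf}$ and $E\subsetneq E'$ are extensions, then $E'\setminus E\in\rho(F^E)$ by (F1), so MR fails. ∎

## B Omitted proofs of Section 3

Consider the following conditions on a class $V$, each required for all $F$ and all unattacked $U$.

- **(V1)** If $F\in V$, then $F{\downarrow}_U\in V$.
- **(V2)** If $F{\downarrow}_U\in V$ and $F-U\in V$, then $F\in V$.
- **(V3)** If $F\in V$ and $F{\downarrow}_U$ is $\rho_V$-vacuous, then $F-U\in V$.

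**Lemma 3.** *Let $\rho=\rho_V$.*

1. *If no member of $V$ has an argument without attackers, then $\rho$ satisfies REI.*
2. *Assume (V2). If $U$ is unattacked, $E\in\rho(F{\downarrow}_U)$ and $D\in\rho(F^E-U)$, then $E\cup D\in\rho(F)$.*
3. *EX, (V1) and (V2) imply DIR. Together with (V3) they imply SEP.*

*Proof.* (1) A conflict-free set $E$ attacks no argument that it defends. A defended argument outside $E$ therefore lies in $F^E$ and has no attacker there.

(2) The set $E$ does not attack $D$, and $D$ does not attack $U$, so $E\cup D$ is conflict-free. Its reduct has the unattacked part $(F{\downarrow}_U)^E$, and the rest is $(F^E-U)^D$. Apply (V2).

(3) If $E\in\rho(F)$, then $E\cap U\in\rho(F{\downarrow}_U)$ by (F2) and (V1). The other inclusion in DIR follows from EX and (2).

Let $F{\downarrow}_U$ be $\rho$-vacuous. By EX it lies in $V$, and by DIR all extensions of $F$ avoid $U$. For a conflict-free $E\subseteq A\setminus U$, the conditions (V2) and (V3) together with (F2) show that $F^E\in V$ iff $(F-U)^E\in V$. This is SEP. ∎

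**Proof of Proposition 1.** Write $V=V(\mathcal C)$. The components of an AF are always listed as $C_1,\dots,C_k$ so that each $U_j=C_1\cup\dots\cup C_j$ is unattacked, and we put $U_0=\emptyset$.

(1) If $U$ is unattacked, the components of $F$ are those of $F{\downarrow}_U$ and those of $F-U$. A path that ends in $U$ lies in $U$, and a path that starts outside $U$ avoids $U$. This gives (V1) and (V2). REI follows from Lemma 3(1).

We prove EX by induction on $|A|$, the empty AF being trivial. The component $C_1$ has the extension $E=\emptyset$ if it is cyclic, and $E=C_1$ otherwise. By induction $F^E-C_1$ has an extension, so $F$ has one by Lemma 3(2). DIR follows from Lemma 3(3).

(2) We first show that all components of a $\rho$-vacuous AF $G$ are $\rho$-vacuous. Otherwise let $C_j$ be the first one with a non-empty extension $E$. The earlier components lie in $V$ by EX, so $G{\downarrow}_{U_{j-1}}\in V$ by (V2). Lemma 3(2) gives $E\in\rho(G{\downarrow}_{U_j})$. By DIR, $G$ has a non-empty extension, a contradiction.

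Now let $F\in V$, and let $U$ be unattacked with $F{\downarrow}_U$ $\rho$-vacuous. By the previous paragraph and the hypothesis, no component inside $U$ belongs to $\mathcal C$. Each acyclic argument of $F-U$ is therefore reached from a component in $\mathcal C$ outside $U$, by a path that avoids $U$. So (V3) holds, and Lemma 3(3) gives SEP.

(3) We first show that an AF $G$ is $\rho$-vacuous if all its components are cyclic and outside $\mathcal C$. Suppose that $E$ is a non-empty extension. Let $C_j$ be the first component it meets, and put $E_j=E\cap C_j$. By DIR, $E_j\in\rho(G{\downarrow}_{U_j})$. The corresponding reduct consists of the unattacked part $G{\downarrow}_{U_{j-1}}$ and of $(G{\downarrow}_{C_j})^{E_j}$. The first part has no component in $\mathcal C$, so the second part lies in $V$. Thus $C_j$ has the non-empty extension $E_j$, contrary to the hypothesis.

We now construct a least extension of $F$ by induction on $|A|$. If $F\in V$, it is $\emptyset$. Otherwise let $x$ be the first acyclic argument that is not reachable from a component in $\mathcal C$. Let $U$ be the set of arguments other than $x$ from which $x$ is reachable. Since $x$ is acyclic, $U$ is unattacked. By the choice of $x$, all components in $U$ are cyclic and outside $\mathcal C$. Hence
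$$U\text{ is unattacked and contains all attackers of }x,\quad x\notin U,\quad F{\downarrow}_U\text{ is }\rho\text{-vacuous}.\tag{$\dagger$}$$

By DIR, every extension $E$ of $F$ avoids $U$. If $x\notin E$, then all of $U\cup\{x\}$ remains in $F^E$, and $x$ witnesses $F^E\notin V$. So every extension contains $x$.

The set $U$ also remains in $F^{\{x\}}$ and is unattacked there. Every $D\in\rho(F^{\{x\}})$ therefore avoids $U$, and $\{x\}\cup D$ is conflict-free. By (F1),
$$\rho(F)=\{\{x\}\cup D\mid D\in\rho(F^{\{x\}})\},$$
and the induction hypothesis gives a least extension.

Let $E_0$ be the least extension. Suppose that an extension $E$ contains $a$ and an extension $E'$ attacks $a$. Then $a\notin E_0$ because $E_0\subseteq E'$, and $a\notin E_0^+$ because $E_0\subseteq E$. This proves ABS. ∎

**Proof of Proposition 2.** By Proposition 1, $\mathsf{se}$ satisfies REI and SEP. Let $\rho$ be any such semantics with base $\mathsf{cf}$. By (F1), it suffices to show that $\emptyset\notin\mathsf{se}(F)$ implies $\emptyset\notin\rho(F)$. We use induction on $|A|$.

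Take $x$ and $U$ satisfying $(\dagger)$ for $\mathsf{se}$. All reducts of $F{\downarrow}_U$ are smaller than $F$, so $\rho(F{\downarrow}_U)\subseteq\mathsf{se}(F{\downarrow}_U)\subseteq\{\emptyset\}$ by induction. SEP gives $\rho(F)=\rho(F-U)$. In $F-U$ the argument $x$ has no attacker, so $\emptyset\notin\rho(F)$ by REI. ∎

**Proof of Proposition 3.** To verify a conflict-free set under $\mathsf{ub}$, check that every argument of the reduct is attacked there. Under $\mathsf{cy}$, check that every argument of the reduct lies on a cycle there.

For $\mathsf{ub}$, the set $U$ in $(\dagger)$ is empty. The least extension is thus found by repeatedly accepting an argument without attackers and passing to the reduct. This decides skeptical acceptance. By (F1), an argument $a$ is credulously accepted iff it does not attack itself and the least extension of $F^{\{a\}}$ does not attack it.

For $\mathsf{se}$, define a *certificate* for an AF $F$ recursively. It consists of:

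- distinct cyclic components $C_1,\dots,C_k$ of $F$, with $k\geq0$, such that each acyclic argument is reachable from one of them;
- for each $j$, a non-empty conflict-free set $E_j\subseteq C_j$ and a certificate for $(F{\downarrow}_{C_j})^{E_j}$.

By Definition 4 and induction, $F$ has a certificate iff $\emptyset\in\mathsf{se}(F)$. Also by induction, the number of conflict-free sets in a certificate, over all levels, is at most $\sum_j\bigl(1+(|C_j|-1)\bigr)\le|A|$. Certificates therefore have polynomial size and can be checked in polynomial time. To verify $E$, check that it is conflict-free and guess a certificate for $F^E$. ∎

**Proof of Proposition 4.** We have $\mathsf{cf}(F)=\mathsf{cf}(F^\circ)$, and $(F^E)^\circ=(F^\circ)^E$ for conflict-free $E$. So $\rho^\circ=\rho_{V'}$ with $V'=\{F\mid F^\circ\in V\}$. NSA holds by definition, and EX and ABS transfer directly.

A conflict-free set cannot defend a self-attacker, as it would have to attack an argument that it defends. Any other argument that it defends in $F$ is also defended in $F^\circ$. Hence REI transfers. DIR and SEP transfer because deleting self-attackers commutes with restriction and turns unattacked sets into unattacked sets. ∎

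**Proof of the marks and upper bounds in Theorem 1(1).** Each classical semantics lies in $\mathcal S$, with the vacuity condition that always returns $\{\emptyset\}$. Whenever verification is in NP, credulous acceptance is in NP and skeptical acceptance is in coNP. Whenever MR holds, so does MOD.

*The rows $\mathsf{ub}^\circ$, $\mathsf{cy}^\circ$ and $\mathsf{se}^\circ$* follow from Propositions 1, 3 and 4.

*The rows $\mathsf{gr}$ and $\mathsf{gr}^*_4$.* The grounded extension is unique, complete and computable in polynomial time [13], and $\mathsf{gr}$ is directional [2]. Every argument in its reduct is attacked there, which gives MR. IM and ABS are trivial when there is at most one extension.

It remains to prove CTX for $\mathsf{gr}^*_4$. Let $E$ be the extension and let $E\subseteq S$. By induction on the stages of the usual fixed-point iteration, $E$ is contained in the grounded extension of $F{\downarrow}_S$. Every argument outside $E$ is attacked by $E$ or by itself. Hence the two sets are equal, and the reduct again contains only self-attackers.

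*The rows $\mathsf{cf}$, $\mathsf{na}$ and $\mathsf{adm}$.* CTX and EX are immediate for all three, as are IM for $\mathsf{na}$ and DIR for the other two. For $\mathsf{cf}$ and $\mathsf{adm}$, the extension $\emptyset$ gives ABS and makes skeptical acceptance trivial. MOD for $\mathsf{adm}$ is proved in [5]. An AF is $\mathsf{cf}$-vacuous or $\mathsf{na}$-vacuous iff it contains only self-attackers, and deleting self-attackers does not change the conflict-free sets. This gives NSA and SEP for these two semantics.

Verification is polynomial in all three cases. Under $\mathsf{cf}$ and $\mathsf{na}$, an argument is credulously accepted iff it does not attack itself. Under $\mathsf{na}$, it is skeptically accepted iff in addition it is in conflict only with self-attackers.

*The row $\mathsf{stb}_{cog}$.* The extensions are the conflict-free sets $E$ such that every argument outside $E$ is attacked by $E$ or by itself. This gives CTX, MR, IM, NSA and polynomial verification. REI follows from Lemma 3(1).

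*The row $\mathsf{wpr}$.* Let $W$ be the class of $\mathsf{wpr}$-vacuous AFs. By the fixed-point equation, $\mathsf{wpr}=\rho_W$, and $F\in W$ iff no non-empty conflict-free $E$ has $F^E\in W$. This gives EX and MR, and hence MOD and IM. We show by induction on $|A|$ that, for unattacked $U$,
$$F\in W\iff F{\downarrow}_U\in W\text{ and }F-U\in W.$$

Suppose that both parts lie in $W$, and let $E$ be non-empty and conflict-free. If $E$ meets $U$, then $(F{\downarrow}_U)^{E\cap U}\notin W$. Otherwise $(F-U)^E\notin W$. In either case $F^E\notin W$ by (F2) and induction. Thus $F\in W$.

Conversely, let $F\in W$. Choose $E\in\mathsf{wpr}(F{\downarrow}_U)$ and $D\in\mathsf{wpr}(F^E-U)$. As in Lemma 3(2), $E\cup D$ is conflict-free and both parts of its reduct lie in $W$. If $E\cup D$ were non-empty, induction would give $F^{E\cup D}\in W$, contradicting $F\in W$. So $E=D=\emptyset$, which means that $F{\downarrow}_U$ and $F-U$ lie in $W$.

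Hence $W$ satisfies (V1), (V2) and (V3). Since $\langle x\rangle\notin W$, no member of $W$ has an argument without attackers. Lemma 3 gives REI, DIR and SEP. Induction with $(F^E)^\circ=(F^\circ)^E$ shows that $F\in W$ iff $F^\circ\in W$, which gives NSA. The upper bounds are those of [14]. ∎
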